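\documentclass[letterpaper,twocolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tail}{\overline{P}}
\newcommand{\hitP}{\mathbb{P}_{\mathrm{hit}}}
\newcommand{\opt}{\mathbb{P}^{*}}
\newcommand{\lib}{\mathbb{J}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title{Optimal Geographic Caching with Block-Wise Linear Coding:
A Counting Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a simpler proof of the solution, due to Elias and
B{\l}aszczyszyn, of a geographic caching problem. In their model all base
stations encode the same $L$ sets of contents, one per memory block, and
a set is decodable when its size does not exceed the number of covering
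stations. This number and the requested content are independent, with
arbitrary distributions, and the library is finite. The result says that
a {\em dynamic program} maximizes the hit probability and that, if there
are at least $L$ contents, some optimal policy consists of
{\em consecutive intervals of non-decreasing length} in the popularity
ranking. The original proof repeatedly applies three kinds of local
modification to a policy. We replace all three by one {\em counting
inequality}, applied conditionally on the coverage number.
\end{abstract}

\begin{IEEEkeywords}
Cellular caching, Network coding, Hit probability, Consecutive
partitions, Dynamic programming.
\end{IEEEkeywords}

\section{Introduction}

A user of a dense cellular network can often reach several Base Stations
(BSs), and linear coding lets their caches profit from this. If each BS
keeps an independent linear combination of the same $m$ contents, one
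memory block per station delivers all of them to any user who reaches $m$
stations. Large sets thus offer more contents, while small sets serve
more users.

Elias and B{\l}aszczyszyn~\cite{EB} found the best compromise when all
BSs encode the same sets, each block is decoded separately, and the
request is independent of the coverage. Their main result
\cite[Lemma~3, Propositions~5 and~6]{EB} reduces the choice of arbitrary,
possibly overlapping sets to the choice of their sizes, and computes
optimal sizes by dynamic programming. When there are no more blocks than
contents, the sets can be taken to be consecutive intervals of the
popularity ranking, the shortest first.

In this paper we derive the whole result from one observation. List the
sets by increasing size and {\em fix the number of covering stations}.
The decodable sets are then the first few on the list. If their sizes add
up to $s$, the user recovers at most $s$ contents, and these are at best
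the $s$ most popular ones. Consecutive intervals deliver those contents,
for all values of the coverage number at once.

The proof in~\cite{EB} is also elementary, but it has three stages:
deleting duplicates, replacing cached contents by more popular uncached
ones, and swapping contents between blocks. Each operation is repeated as
long as it applies, and each stage relies on the form reached in the
previous one. Our argument has no iteration and no intermediate policies,
and overlaps need no separate treatment. It also shows why the dynamic
program may ignore the ordering constraint on the sizes, a step left
implicit in~\cite{EB}.

\subsection*{Related Work}

The model and the result are those of~\cite{EB}, which contains the only
earlier proof we know of. Randomized placement without coding was
optimized by B{\l}aszczyszyn and Giovanidis~\cite{BG}. Avrachenkov et
al.~\cite{ABG} solved a related problem with coded chunks by dynamic
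programming. Their structural result \cite[Theorem~1]{ABG} is likewise
proved by repeated swaps.

Comparing partial sums instead of swapping terms is a classical idea,
familiar from majorization and the rearrangement inequality~\cite{HLP}.
For partitions of a fixed set, conditions for the optimality of
consecutive parts were given by Chakravarty et al.~\cite{COR}.
Majorization is applied to such problems by Hwang and Rothblum~\cite{HR}
and by Chang et al.~\cite{CCGHR}, who work with consecutive parts ordered
by size. What we add is the observation that, in the caching model,
conditioning on the coverage number produces the relevant partial sums
directly, even for sets that overlap and do not exhaust the library. Our
verification of the dynamic program is the usual telescoping
argument for Bellman's recursion~\cite{Bellman}. For completeness we also
treat the greedy bound of~\cite{EB}, by the known argument
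of~\cite{NWF,HP}. No proof below invokes a result from these works.

Section~\ref{s.model} recalls the model. Section~\ref{s.opt} contains the
proofs, Section~\ref{s.example} illustrates them on a small instance, and
Section~\ref{s.conc} concludes.

\section{Coded Caching Model}
\label{s.model}

For integers $k,l$ we write $[k,l]:=\{k,\ldots,l\}$, which is empty if
$l<k$.

\subsection{Coverage Distribution}

The number $N$ of BSs covering the user is a random variable with values
in $\{0,1,\ldots\}$, and $\tail(k):=\Pr\{N\ge k\}$. Its law is arbitrary,
so the Boolean and SINR models of~\cite{EB} are included.

\subsection{Popularity Distribution}

The library is $\lib:=[1,J]$. The request $I\in\lib$ is independent of
$N$, and the contents are numbered so that $a_j:=\Pr\{I=j\}$ is
non-increasing. Note that $a_j=0$ for $j>J$. For a set $S$ of positive
integers put $A(S):=\sum_{j\in S}a_j$. The $i$-th smallest element of $S$
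is at least $i$, so
\begin{equation}\label{e.top}
|S|\le s\quad\Longrightarrow\quad A(S)\le A([1,s]).
\end{equation}

\subsection{Placement and Recovery}

Each cache has $L\ge1$ memory blocks. A {\em policy} is a list
$C=(C_1,\ldots,C_L)$ of non-empty subsets of $\lib$, which may overlap or
coincide. Block $k$ of every BS holds a linear combination of the
contents in $C_k$, and the user decodes it exactly when $|C_k|\le N$. The
recovered contents form the random set
\[
R(C):=\bigcup_{k:\,|C_k|\le N}C_k .
\]
By independence, the {\em hit probability} is
\begin{equation}\label{e.hit}
\hitP(C):=\Pr\{I\in R(C)\}=\Ex\bigl[A(R(C))\bigr].
\end{equation}
This is the objective \cite[Eq.~(8)]{EB}. It does not depend on the order
in which the sets are listed.

\section{Maximizing the Hit Probability}
\label{s.opt}

There are finitely many policies, and we wish to attain
\[
\opt:=\max_C\hitP(C).
\]
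Given a vector $m=(m_1,\ldots,m_L)$ of positive integers, let $s_0:=0$
and $s_k:=m_1+\cdots+m_k$. The consecutive intervals of lengths
$m_1,\ldots,m_L$ are $D_k:=[s_{k-1}+1,s_k]$. Define
\[
H(m):=\sum_{k=1}^L A(D_k)\,\tail(m_k).
\]
The intervals may run past the end of the library, so we turn them into a
policy $B(m)=(B_1,\ldots,B_L)$ by setting
\[
B_k:=\{\min(j,J): j\in D_k\}.
\]
Thus $1\le|B_k|\le m_k$, and $B_k=D_k$ whenever $s_k\le J$.

\subsection{Structure of Optimal Policies}

Everything rests on the following comparison.

\begin{lemma}\label{l.main}
\emph{(a)} If the sets of a policy $C$ have sizes $m_1\le\cdots\le m_L$,
then $\hitP(C)\le H(m)$.

\emph{(b)} For every vector $m$ of $L$ positive integers,
$H(m)\le\hitP(B(m))$.
\end{lemma}

\begin{IEEEproof}
(a) The decodable sets are $C_1,\ldots,C_r$, where $r\ge0$ is the number
of indices $k$ with $m_k\le N$. Their union has at most $s_r$ elements,
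so by~\eqref{e.top}
\begin{equation}\label{e.key}
A(R(C))\le A([1,s_r])=\sum_{k=1}^L A(D_k)\,\ind(m_k\le N).
\end{equation}
Take expectations.

(b) A content $j\in D_k\cap\lib$ belongs to $B_k$, and $|B_k|\le m_k$, so
it is recovered with probability at least $\tail(m_k)$. Multiply by $a_j$
and sum over the disjoint sets $D_k\cap\lib$.
\end{IEEEproof}

We can now read off \cite[Proposition~5 and Lemma~3]{EB}.

\begin{proposition}\label{p.structure}
For all $L,J\ge1$,
\begin{equation}\label{e.sizes}
\opt=\max_{1\le m_1\le\cdots\le m_L}H(m).
\end{equation}
If $L\le J$, some optimal policy is of the form $(D_1,\ldots,D_L)$ with
$m_1\le\cdots\le m_L$ and $s_L\le J$.
\end{proposition}

\begin{IEEEproof}
Take an optimal policy with the least total size $\sum_k|C_k|$, and let
$m$ list its sizes in non-decreasing order. Lemma~\ref{l.main} gives
\[
\opt\le H(m)\le\hitP(B(m))\le\opt .
\]
The last two inequalities hold for every vector, which
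proves~\eqref{e.sizes}. Moreover, $B(m)$ is optimal.

It remains to see that the intervals fit in the library. If
$s_L>J\ge L$, then $m_L\ge2$, and the elements $s_L-1$ and $s_L$ of $D_L$
are both sent to $J$. The total size of $B(m)$ is then less than $s_L$,
contrary to minimality.
\end{IEEEproof}

\begin{remark}
The condition $L\le J$ is implicit in \cite[Lemma~3]{EB}, since otherwise
$\lib$ does not contain $L$ disjoint non-empty sets. For $L>J$, giving
each content its own block attains the upper bound $\tail(1)$. Admitting
empty blocks would not change $\opt$, because filling one cannot
shrink~$R(C)$.
\end{remark}

\subsection{Solution by Dynamic Programming}

For integers $n\ge0$ put $V_{L+1}(n):=0$ and, for $l=L,\ldots,1$,
\begin{multline}\label{e.dp}
V_l(n):=\max_{1\le x\le J}\Bigl(A([n+1,n+x])\,\tail(x)\\[-1ex]
+V_{l+1}(n+x)\Bigr).
\end{multline}
Let $x_l(n)$ be any maximizer, and define successively
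\[
m_1^*:=x_1(0),\qquad m_l^*:=x_l(m_1^*+\cdots+m_{l-1}^*).
\]
The next statement is \cite[Proposition~6]{EB}. Its proof needs only
Lemma~\ref{l.main}.

\begin{proposition}\label{p.dp}
For all $L,J\ge1$,
\[
\opt=V_1(0)=H(m^*)=\hitP(B(m^*)).
\]
\end{proposition}

\begin{IEEEproof}
For $m\in[1,J]^L$ and every $k$, definition~\eqref{e.dp} gives
\[
A(D_k)\,\tail(m_k)\le V_k(s_{k-1})-V_{k+1}(s_k),
\]
with equality if $m=m^*$. Summing over $k$ yields
$H(m)\le V_1(0)=H(m^*)$. Take for $m$ the sorted sizes of an optimal
policy. By Lemma~\ref{l.main},
\[
\opt\le H(m)\le H(m^*)\le\hitP(B(m^*))\le\opt,
\]
so equality holds throughout.
\end{IEEEproof}

This completes the proof of the main result of~\cite{EB}.

\begin{remark}
In~\cite{EB}, $V_l(n)$ is written $\hitP(l,n)$ and $V_1(0)$ is written
$\hitP(1)$. For $l<L$, the factor $\tail(x)$ is printed there in the
formulas for the maximizers but not in those for the maxima. We have
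corrected this evident misprint: without the factor, $N\equiv0$ and
$L\ge2$ would give the value~$1$.

The range of $x$ is not specified in~\cite{EB}, and our bound $x\le J$ is
immaterial. Indeed, $V_l(n)=0$ for $n\ge J$, so the expression maximized
in~\eqref{e.dp} is non-increasing in $x$ for $x\ge J$. Allowing all
$x\ge1$ therefore changes neither the values nor the proof. The table is
computed in $O(LJ^2)$ arithmetic operations.
\end{remark}

\begin{remark}\label{r.general}
Counting also works for objectives where exchanges fail. Let $U$ be a
non-decreasing set function on the subsets of $\lib$ such that
$U(S)\le U([1,|S|])$ for all $S$. With $C$, $m$ and $r$ as
in~\eqref{e.key} and $t:=\min(s_r,J)$, we have $|R(C)|\le t$ and
$[1,t]\subset R(B(m))$. Hence $U(R(C))\le U(R(B(m)))$ for every value of
$N$. The last paragraph of the proof of Proposition~\ref{p.structure}
then shows that, for $L\le J$, consecutive intervals of non-decreasing
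length also maximize $\Ex[U(R(C))]$.

For instance, let $J=4$ and suppose that the user needs either both of
$\{1,2\}$ or both of $\{3,4\}$, with equal probabilities. The probability
$U(S)$ that $S$ meets this need satisfies our assumptions. For $L=1$ and
$N\equiv2$ the set $\{3,4\}$ is optimal, yet replacing either element by
a lower-numbered uncached one reduces the objective from $1/2$ to~$0$.
\end{remark}

\subsection{Greedy Caching with General Blocks}

Starting from the empty list $G_0$, obtain $G_{l+1}$ by appending to
$G_l$ a non-empty subset of $\lib$ that maximizes the resulting hit
probability. The guarantee for this policy is derived in~\cite{EB} from
sub-modularity and the theorem of~\cite{NWF}. The standard
maximum-coverage argument~\cite{HP} gives it directly, and we claim no
novelty here.

\begin{proposition}
For all $K\ge1$, with $\opt$ the optimum for $L$ blocks,
\[
\hitP(G_K)\ge\bigl(1-(1-1/L)^K\bigr)\opt\ge(1-e^{-K/L})\,\opt .
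\]
\end{proposition}

\begin{IEEEproof}
Let $C$ be optimal, $E_k:=\{I\in C_k,\ |C_k|\le N\}$, and
$F_l:=\{I\in R(G_l)\}$. Appending $C_k$ to $G_l$ would raise the hit
probability by $\Pr(E_k\setminus F_l)$, and the greedy step gains at
least as much. Since $\opt=\Pr(\bigcup_kE_k)$, the union bound gives
\begin{align*}
\opt-\Pr(F_l)&\le\sum_{k=1}^L\Pr(E_k\setminus F_l)\\
&\le L\bigl(\Pr(F_{l+1})-\Pr(F_l)\bigr).
\end{align*}
Thus $\opt-\Pr(F_{l+1})\le(1-1/L)(\opt-\Pr(F_l))$. Iterate from
$\Pr(F_0)=0$ and use $1-1/L\le e^{-1/L}$.
\end{IEEEproof}

For $K\ge L$ this implies the factor $1-e^{-L/K}$ stated in
\cite[Proposition~7]{EB}.

\section{Numerical Example}
\label{s.example}

Let $J=4$, $L=2$ and $(a_1,\ldots,a_4)=(0.5,0.2,0.2,0.1)$, and let $N$
equal $1,2,3$ with probabilities $0.2,0.2,0.6$. The overlapping policy
$C=(\{2,4\},\{1,2,3\})$ has sizes $m=(2,3)$. Its intervals are $[1,2]$
and $[3,5]$, so $B(m)=(\{1,2\},\{3,4\})$. The table compares the three
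quantities behind Lemma~\ref{l.main} for each value of $N$. Its last
column shows that both inequalities of the lemma can be strict.
\[
\begin{array}{l|ccc|c}
 & N=1 & N=2 & N=3 & \text{mean}\\ \hline
A(R(C))     & 0 & 0.3 & 1 & 0.66\\
A([1,s_r])  & 0 & 0.7 & 1 & 0.74\\
A(R(B(m)))  & 0 & 1   & 1 & 0.80
\end{array}
\]
Recursion~\eqref{e.dp} gives $V_2(n)=0.32,\,0.24,\,0.1,\,0$ for
$n=1,2,3,4$, and then
\[
V_1(0)=\max\{0.82,\ 0.80,\ 0.64,\ 0\}=0.82.
\]
Hence $m^*=(1,2)$ and the policy $(\{1\},\{2,3\})$ is optimal. Storing
the two most popular contents without coding achieves~$0.7$.

\section{Conclusion}
\label{s.conc}

In the model of~\cite{EB}, once the coverage number is fixed, the sizes
of the encoded sets limit how many contents can be recovered. Consecutive
intervals of non-decreasing length reach that limit with the most popular
contents. Averaging this comparison reduces the problem to the choice of
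sizes, and a telescoping sum then verifies the dynamic program, with no
exchange argument at any stage.

\end{document}
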